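# Sampling Contingency Tables with Lattice Tiles and Convex Covers: The Exponent 5/2 Is Optimal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Morris samples $m\times n$ contingency tables by rounding a random point of a convex body and rejecting infeasible results. He assumes row sums $\Omega(n^{3/2}m\log m)$ and column sums $\Omega(m^{3/2}n\log n)$. We remove the logarithms, for error in total variation, and prove a matching lower bound when each dimension is much larger than the logarithm of the other. The lower bound allows any rounding rule that commutes with lattice translations, and any convex body that captures a fixed fraction of the volume rounding to tables. For $n\times n$ tables with all margins equal to $r$, where $n^{3/2}\log n\ll r\ll n^{5/2}$, the best such algorithm needs $\exp(\Theta(n^{5/2}/r))$ trials. For $r\ge n^2$ and bodies obtained by translating facets, we also determine the cost of capturing a $1-\epsilon$ fraction for every table.

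## 1. INTRODUCTION

### 1.1. The Problem

For $m,n\ge2$, let $I=I(r,c)$ be the set of nonnegative integer matrices with row sums $r_1,\dots,r_m$ and column sums $c_1,\dots,c_n$. One way to sample from $I$ is to draw a uniform point of a convex body $K'$, round it to an integer matrix with these margins, and start again if some entry is negative. We ask how large the margins must be for this method to work when both the body and the rounding rule may be optimized.

### 1.2. Motivation

Uniform tables are needed for the conditional volume test of Diaconis and Efron [4]. Consider $n\times n$ tables with every margin equal to $r$. Dyer, Kannan, and Mount [5] made the method work for $r=\Omega(n^3)$, and Kannan and Vempala [9] treated general polytopes. Morris [11] reached $r=\Omega(n^{5/2}\log n)$.

There are three reasons to suspect that $5/2$ is not the right exponent. First, Morris's rule pushes all the accumulated rounding error into one row and one column, whereas other rules move every entry by only $O(1)$. Second, the cell of a rule need not be a parallelepiped or even convex. For the related problem of rounding in the presence of noise, unusual tiles beat the cube by a polynomial factor [10] (see [1] for limits on symmetric tiles). Third, Canfield and McKay [2, Corollary 1; 3] showed that $|I|$ is asymptotic to the volume of the polytope $\{y_{ij}\ge-1/2\}$ as soon as $r\gg n^2$. One might expect a good tiling to explain this agreement.

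We show that no tiling does so below $n^{5/2}$.

### 1.3. Results

We allow every rounding rule, deterministic or randomized, that commutes with lattice translations. As in [11], let $\mathrm{vol}(X)\in[0,1]$ be the volume of points of $K'$ that round to $X$. The *coverage* of $K'$ is the average of $\mathrm{vol}(X)$ over $I$. Morris arranges that $\mathrm{vol}(X)\ge1-\epsilon$ for every table. Our main lower bound assumes only that the coverage is bounded away from zero. For rules that do not move entries too far, this is automatic if all output probabilities are within a constant factor of each other (Lemma 1). Put

$$\Phi=n^{3/2}\sum_i\frac1{r_i}+m^{3/2}\sum_j\frac1{c_j}.$$

1. If $r_i\ge n^{3/2}$ and $c_j\ge m^{3/2}$, then Morris's rule with a different body achieves coverage $1-\epsilon$, and hence total variation error $\epsilon$, in at most $2\exp(O(\Phi\sqrt{\log(1/\epsilon)}))$ expected trials (Theorem 3). In particular, $r_i\ge n^{3/2}m$ and $c_j\ge m^{3/2}n$ suffice, since then $\Phi\le2$.

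2. At any fixed positive coverage, neither of these last two requirements can be weakened by an unbounded factor while keeping the number of trials bounded, provided $m,n\to\infty$ with $\log n\ll m$ and $\log m\ll n$ (Theorem 4). For $n\times n$ tables with equal margins and $n^{3/2}\log n\ll r\ll n^{5/2}$, the optimal number of trials at any fixed coverage in $(0,1)$ is $\exp(\Theta(n^{5/2}/r))$.

3. Suppose that, as in [11], the body is obtained by translating facets and $\mathrm{vol}(X)\ge1-\epsilon$ for every table, where $\epsilon\le1/4$. For $n\times n$ tables with equal margins $r\ge n^2$, we find the optimal exponent as a function of $\epsilon$ (Theorem 9). The threshold for a bounded number of trials is $n^{5/2}\sqrt{\log n}$ for fixed $\epsilon>0$. For $\epsilon=0$ it is $n^3$, the bound of [5].

Here $x\ll y$ means $x/y\to0$. These results concern the geometric method and are not hardness results: a recent preprint [12] gives a polynomial-time sampler for arbitrary margins by a much more elaborate algorithm. We know of no earlier lower bound that applies to all rules and all bodies as above.

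The switching arguments in Lemmas 2, 5, and 6 adapt Lemma 3 of [11]. The new ingredients of the lower bound are Lemmas 7 and 8.

## 2. THE ALGORITHM

Let $V$ be the affine space of real matrices with margins $r,c$, and let $\Lambda$ be its set of integer points. Let $V_0$ and $L$ be the corresponding space and lattice for zero margins. Normalize volume so that $L$ has covolume 1. We write $N=\sum_i r_i$ and $x^-=\max(-x,0)$, and $E_{ij}$ and $e_i$ denote unit matrices and vectors. Matrix inequalities are entrywise. The letters $C$ and $\alpha$ denote large and small positive constants whose values may change.

A *rounding rule* is a measurable function $g:V_0\to[0,1]$ with $\sum_{z\in L}g(u+z)=1$ for every $u$. It rounds $y\in V$ to $X\in\Lambda$ with probability $g(y-X)$. Deterministic rules are indicators of lattice tiles. Since $\int g=1$, there is a random matrix $U$ with density $g$, and $U$ is uniform modulo $L$.

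For a convex body $K'\subset V$, define

$$\mathrm{vol}(X)=\Pr(X+U\in K'),\qquad \mathrm{cov}(K')=\frac1{|I|}\sum_{X\in I}\mathrm{vol}(X).$$

Then $\sum_{X\in\Lambda}\mathrm{vol}(X)=\mathrm{vol}(K')$. We treat the continuous samples as exact, so the expected number of trials is

$$\tau=\frac{\mathrm{vol}(K')}{\mathrm{cov}(K')\,|I|}.\tag{1}$$

Both the output law and the uniform law give each table mass at least $\mathrm{vol}(X)/|I|$. Their total variation distance is therefore at most $1-\mathrm{cov}(K')$.

Call a rule *local* if some table $X^*$ satisfies $X^*\ge u-u'$ whenever $g(u),g(u')>0$. For $n\times n$ tables with equal margins $r\ge3n$, any rule that moves entries by at most $r/(3n)$ is local. Locality is used only in the following lemma.

**Lemma 1.** *If the rule is local and the output probabilities of any two tables differ by a factor of at most $1/\beta$, then $\mathrm{cov}(K')\ge\beta$.*

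*Proof.* Let $H$ be the closed convex hull of $\{g>0\}$, which is compact. Every table has $\mathrm{vol}(X)>0$, so $I\subset K'-H$. The polytope $K=\{y\in V:y\ge0\}$ has integer vertices, so
$$X^*+H-H\subset K\subset K'-H.$$
Comparing support functions gives $X^*+H\subset K'$. Thus $\mathrm{vol}(X^*)=1$, and every table has $\mathrm{vol}(X)\ge\beta$. ∎

We now give the upper bound. Put $w_{ij}=n/r_i+m/c_j$.

**Lemma 2.** *For positive margins, $|I(r,c)|\le e^{w_{ij}}|I(r-e_i,c-e_j)|$. Consequently a uniform table satisfies $\Pr(X_{ij}<x)\le2w_{ij}x$ for every integer $x\ge0$.*

*Proof.* Give the triple $(X,a,b)$ weight $X_{ib}X_{aj}$. The total weight is $r_ic_j|I|$. If the weight is positive, then $X'=X-E_{ib}-E_{aj}+E_{ab}$ lies in $I(r-e_i,c-e_j)$. The triple $(X',a,b)$ determines $X$, and the weight is at most $(X'_{ib}+1)(X'_{aj}+1)$. Hence
$$r_ic_j|I|\le(r_i+n)(c_j+m)\,|I(r-e_i,c-e_j)|.$$
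For $x\le\min(r_i,c_j)/2$, iterating gives $\Pr(X_{ij}\ge x)\ge e^{-2w_{ij}x}$. For larger $x$ the second claim is trivial. ∎

**Theorem 3.** *Suppose that $r_i\ge n^{3/2}$ and $c_j\ge m^{3/2}$ for all $i,j$, and let $0<\epsilon\le1/2$. For Morris's rule there is an explicit convex body with coverage at least $1-\epsilon$ and*
$$\tau\le2\exp\big(C\Phi\sqrt{\log(1/\epsilon)}\big).$$

*Proof.* Arrange that $r_m$ and $c_n$ are the largest row and column sums, and call the last row and column the *border*. In Morris's rule, the entries of $U$ off the border are independent and uniform on $[-1/2,1/2]$. A border entry $U_e$ is, up to sign, a sum of at most $\sigma_e^2$ of them. Here $\sigma_e=\sqrt{mn}$ at the corner, $\sigma_e=\sqrt n$ elsewhere in the last column, and $\sigma_e=\sqrt m$ elsewhere in the last row. Hoeffding's inequality [8] gives $\Pr(|U_e|>x\sigma_e)\le2e^{-2x^2}$.

Sums over $e$ below run over the border. We have $r_m\ge N/m$ and $c_n\ge N/n$. Also $m^2/N\le\sum1/r_i$ and $n^2/N\le\sum1/c_j$. Therefore
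$$\sum_e w_e\sigma_e\le\Phi+\frac{m^2n^{3/2}+n^2m^{3/2}+2(mn)^{3/2}}N\le4\Phi.$$
The hypotheses give $w_e\sigma_e\le2$ away from the corner, and $(w_e\sigma_e)^2\le4m^3n^3/N^2\le4\Phi$ at the corner. So $\sum_e(w_e\sigma_e)^2\le12\Phi$.

For $\eta\ge0$, let $K(\eta)$ consist of the $y\in V$ with $y_e\ge-\eta_e$ on the border and all other entries at least $-1/2$. Almost surely, $X+U\in K(\eta)$ forces $X\ge0$ off the border and $X_e\ge-\lfloor\eta_e+|U_e|\rfloor$ on it. By Lemma 2, at most $|I|\exp(\sum_e w_e(\eta_e+|U_e|))$ points of $\Lambda$ satisfy these inequalities.

A variable $\xi\ge0$ with $\Pr(\xi>x)\le2e^{-x^2}$ satisfies $\mathrm Ee^{\theta\xi}\le e^{C(\theta+\theta^2)}$ for $\theta\ge0$. Apply Hölder's inequality to three groups of cells: the corner, the rest of the last row, and the rest of the last column. The entries of $U$ are independent within each group, so

$$\mathrm{vol}(K(\eta))\le|I|\exp\Big(C\Phi+\sum_e w_e\eta_e\Big).\tag{2}$$

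For $t\ge0$, define the convex function
$$F(y)=\sum_e\big((y_e/\sigma_e+t)^-\big)^2.$$
Let $K'$ consist of the $y\in V$ that have $F(y)\le\Phi$ and are at least $-1/2$ off the border.

To bound its volume, take independent $\xi_e$ with $\Pr(\xi_e\ge x)=e^{-x^2}$ and put $\eta_e=\sigma_e(t+\xi_e)$. A point $y\in K'$ lies in $K(\eta)$ with probability $e^{-F(y)}\ge e^{-\Phi}$. By (2),
$$\mathrm{vol}(K')\le e^\Phi\,\mathrm E\,\mathrm{vol}(K(\eta))\le|I|e^{C(1+t)\Phi}.$$

To bound its coverage, let $X$ be a uniform table independent of $U$. The $e$th term of $F(X+U)$ is at most $(U_e/\sigma_e)^2$, and it vanishes unless $|U_e|>t\sigma_e$ and $X_e<|U_e|$. By Lemma 2 its mean is at most
$$2w_e\,\mathrm E\big[(U_e/\sigma_e)^2(|U_e|+1);\ |U_e|>t\sigma_e\big]\le Cw_e\sigma_ee^{-t^2}.$$
Markov's inequality gives $\mathrm{cov}(K')\ge1-Ce^{-t^2}$. Take $t=\sqrt{\log(C/\epsilon)}$ and use (1). ∎

## 3. MAIN THEOREM

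**Theorem 4.** *Fix $\kappa\ge1$ and $\beta\in(0,1]$. Consider a sequence of margins with $m,n\to\infty$, and numbers $\lambda$ such that $r_i\ge\lambda n$ and $c_j\ge\lambda m$ for all $i,j$, and*

$$\sqrt{m+n}\,\log(m+n)\ll\lambda\ll m\sqrt n.\tag{3}$$

*Suppose that one of the following holds:*

*(a) $c_j\le\kappa\lambda m$ for all $j$;*

*(b) $r_i\le\kappa\lambda n$ for all $i<m$, and $c_j\ge r_1+\dots+r_{m-1}$ for all $j$.*

*Then, far enough along the sequence, every rounding rule and every convex body with coverage at least $\beta$ satisfy*
$$\tau\ge\exp(\alpha m\sqrt n/\lambda),$$
*where $\alpha>0$ depends only on $\kappa$.*

Case (a) includes constant margins $r_i=\lambda n$, $c_j=\lambda m$. Transposing if necessary so that $m\ge n$, we then have $m\sqrt n/\lambda\ge\Phi/2$, which matches Theorem 3. Case (b) shows that row sums of order $n^{3/2}m$ are needed however large the column sums are. Its transpose shows the same for column sums of order $m^{3/2}n$. The range (3) is nonempty when $\log n\ll m$.

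Here is the idea of the proof. Take a point that rounds to a table, freeze some of its entries, randomly add half-integers to the others, and round again. Because the row sums must be preserved, the rounded values of the frozen entries change, by about $\sqrt n$ per row in total. Each unit of downward change creates a negative entry with probability about $1/\lambda$. So the second rounding succeeds with probability only $\exp(-\Omega(m\sqrt n/\lambda))$. But a convex body that is wide in every coordinate can hardly favor one pattern of fractional parts over another. It must therefore contain the unsuccessful points too.

From now on, constants may depend on $\kappa$, and $m,n$ are large. All $o(1)$ terms are uniform over rules and bodies. We begin with two counting lemmas.

**Lemma 5.** *Suppose that $r_i\ge\lambda n$ and $c_j\ge\lambda m$ for all $i,j$. Fix $q\le4$ cells in one row or one column, and an integer $s\ge1$. In a uniform table, these entries are all less than $s$ with probability at most $(15s/\lambda)^q$.*

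*Proof.* We may assume that $s\le\lambda/2$ and that the cells are $(i,j)$, $j\in J$. Let $\pi(x)$ be the probability that they take the values $x$, where $0\le x_j<\lambda$.

For $j\in J$, $b\notin J$, and $a\ne i$, give the switch $X\mapsto X+E_{ij}-E_{ib}-E_{aj}+E_{ab}$ weight $X_{ib}X_{aj}$. Put $R=r_i-\sum_{l\in J}x_l\ge\lambda n/2$ and $S=c_j-x_j\ge\lambda m/2$. Counting as in Lemma 2 gives
$$\pi(x)RS\le\pi(x+e_j)(R+n)(S+m),$$
so $\pi(x)\le e^{4/\lambda}\pi(x+e_j)$.

Thus $\pi(x)\le e^{2q}\pi(x+z)$ for integer vectors $x,z\in[0,\lambda/2)^J$. Summing over $z$ gives $\pi(x)\le(2e^2/\lambda)^q$. Now sum over $x\in[0,s)^J$. ∎

**Lemma 6.** *Let $\lambda\ge1$. Suppose that the margins and the cell $(i,j)$ satisfy $c_j\le\kappa\lambda m$ and $N-r_i-c_j\ge\lambda mn/4$, and that at least $m/4$ rows have sum at least $r_i$. Then*
$$|I(r+e_i,c+e_j)|\ge e^{\alpha/\lambda}|I(r,c)|.$$

*Proof.* We first show that $r_i\le r_a$ implies $\mathrm EX_{ij}\le\mathrm EX_{aj}$ for a uniform table. This is an elementary case of Efron's monotonicity theorem [6].

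Condition on the other rows, and put $s_b=X_{ib}+X_{ab}$. Then $\Pr(X_{ij}=x)$ is proportional to $W(r_i-x)$ for $0\le x\le s_j$, where $W$ is the convolution of the indicators of $\{0,\dots,s_b\}$ over $b\ne j$. The sequence $W$ is symmetric and unimodal about $(r_i+r_a-s_j)/2$. For $x\le s_j/2$, the point $r_i-x$ is at least as close to this center as $r_i-(s_j-x)$ is. So the conditional mean of $X_{ij}$ is at most $s_j/2$, as claimed. It follows that $\mathrm EX_{ij}\le4c_j/m\le4\kappa\lambda$.

Now let $\pi_s$ be the probability that entry $(i,j)$ equals $s$ in a uniform element of $I(r+e_i,c+e_j)$. Subtracting $E_{ij}$ identifies the tables having $s\ge1$ with $I(r,c)$. Hence $\pi$ has mean at most $5\kappa\lambda$, and the ratio to be bounded is $1/(1-\pi_0)$.

Put $\mu=N-r_i-c_j$. When the entry equals $s+1$, the entries outside row $i$ and column $j$ sum to $\mu+s$. For $a\ne i$ and $b\ne j$, give the switch $X\mapsto X-E_{ij}-E_{ab}+E_{ib}+E_{aj}$ weight $X_{ab}$. Double counting gives
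$$\pi_{s+1}(\mu+s)\le\pi_s(\mu+s+mn).$$
So $\pi_s\le e^{4s/\lambda}\pi_0$. By Markov's inequality $\sum_{s<10\kappa\lambda}\pi_s\ge1/2$, and therefore $\pi_0\ge\alpha/\lambda$. ∎

Return to the margins of Theorem 4, and sort the rows by increasing sum. In case (b) the last row is already the largest. Call the first $\lfloor m/2\rfloor$ rows *top* rows and the others *bottom* rows.

Let $X$ be a uniform table. If $\Delta$ is a nonnegative integer matrix supported on the top rows, with row sums at most $\sqrt n$, then

$$\Pr(X\ge\Delta)\le\exp\Big(-\frac\alpha\lambda\sum_{i,j}\Delta_{ij}\Big).\tag{4}$$

In case (a), remove the units of $\Delta$ from the margins one at a time. Lemma 6 applies at each step, because every bottom row has at least as large a sum as any top row, and only $o(\lambda m)$ units are removed in all. In case (b), the first $m-1$ rows are independent uniform compositions. Removing a unit from a row of current sum $R\le\kappa\lambda n$ multiplies the number of compositions by $R/(R+n-1)\le e^{-\alpha/\lambda}$.

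We now formalize freezing. Call a set $A$ of cells in the top rows *admissible* if it omits at least one cell of every row. Discard the last row, and in each other row discard the last cell not in $A$. The remaining entries are coordinates $(y_A,t_1,\dots,t_d)$ on $V$, with the $t_k$ listed row by row from left to right. They identify $\Lambda$ with the standard integer lattice. We use the same coordinates on $V_0$.

Let $h^A\in\frac12L$ vanish on $A$ and have independent uniform $t$-coordinates in $\{0,1/2\}$. Define
$$\varphi_A(y)=\sum_{Z\in\Lambda:\ Z_A\ge0}g(y-Z),\qquad \psi_A(y)=\mathrm E\,\varphi_A(y+h^A).$$
Thus $\varphi_A(y)$ is the probability that $y$ rounds to a matrix that is nonnegative on $A$.

Put $Y=X+U$, with $U$ independent of $X$. Then $\mathrm{cov}(K')=\Pr(Y\in K')$.

**Lemma 7.** *There is $\alpha>0$ such that the following holds with $\Gamma=\alpha m\sqrt n/\lambda$. For every rounding rule, there are admissible sets $A,B$ with*
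$$\mathrm E[\psi_A(Y)\psi_B(Y)]\le e^{-10\Gamma}.$$

*Proof.* Independently in each top row $i$, choose a uniform nonempty proper subset $A_i$ of its cells, and let $B_i$ be the complement. Put $A=\bigcup A_i$ and $B=\bigcup B_i$. It suffices to bound the expectation averaged over this split.

Take $h^A$ and $h^B$ independent given the split. Round $Y+h^A$ and $Y+h^B$ independently, to $Z'$ and $Z''$. The errors
$$U'=Y+h^A-Z',\qquad U''=Y+h^B-Z''$$
are representatives of $U+h^A$ and $U+h^B$ modulo $L$, selected according to $g$. So $X$ is independent of $(A,U,U',U'')$.

Let $\Delta$ equal $U'-U$ on $A$, equal $U''-U$ on $B$, and vanish on the bottom rows. It is an integer matrix, and
$$\mathrm E[\psi_A(Y)\psi_B(Y)]=\Pr(Z'_A\ge0,\ Z''_B\ge0)=\Pr(X\ge\Delta).$$
Since $U$ and $U''$ have zero row sums, top row $i$ of $\Delta$ has sum
$$S_i=\sum_{e\in A_i}(U'_e-U''_e).$$

For $i<m$, let $O_i$ be the set of cells in row $i$ where $h^A-h^B$ is not an integer. These sets determine $h^A-h^B$ modulo $L$, and they are independent across rows. In a bottom row, $O_i$ is independent of the split. In a top row, given the split, $O_i$ is uniform among the $2^{n-2}$ sets that meet both $A_i$ and $B_i$ in an even number of cells. In particular, $\Pr(|O_i|\ge n/4)\ge1/2$.

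Given all the $O_i$, the sets $A_i$ are therefore independent, and each is uniform among the nonempty proper subsets with $|A_i\cap O_i|$ even. This remains true if we also condition on $U'$ and $U''$. Indeed, $U+h^A$ modulo $L$ is uniform and independent of $(A,h^A,h^B)$, and together with the $O_i$ it determines $U+h^B$ modulo $L$.

Work under this conditioning, and suppose that $|O_i|\ge n/4$. Complementing $A_i$ preserves its law and changes the sign of $S_i$. Also $|U'_e-U''_e|\ge1/2$ on $O_i$.

We use the Littlewood–Offord bound of Erdős [7]: if $p$ numbers in a list have absolute value at least $1/2$, then a uniform subset sum lies in a given half-open interval of length $1/2$ with probability at most $p^{-1/2}$. At least a third of all subsets are possible values of $A_i$, so
$$\Pr\big(|S_i|<\sqrt n/100\big)\le3\Big(\frac{\sqrt n}{25}+1\Big)\frac2{\sqrt n}\le\frac12.$$
Thus $S_i\ge x:=\lceil\sqrt n/100\rceil$ with conditional probability at least $1/4$.

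Let $G$ be the set of top rows with $S_i\ge x$. The positive part of $\Delta$ dominates a nonnegative integer matrix having sum $x$ in each row of $G$ and zeros elsewhere. By (4),
$$\Pr(X\ge\Delta)\le\mathrm Ee^{-\alpha x|G|/\lambda}\le\Big(1-\frac{1-e^{-\alpha x/\lambda}}8\Big)^{\lfloor m/2\rfloor}.$$
Since $x\le\lambda$, this is $\exp(-\Omega(m\sqrt n/\lambda))$. ∎

Fix $\Gamma$ as in Lemma 7. By (3), $\Gamma\to\infty$. The next lemma is the only place where convexity is used.

**Lemma 8.** *Fix $\gamma\in(0,1)$. For every rounding rule, admissible set $A$, and convex body $K'$, with $\rho=\mathrm{vol}(K')/|I|$,*
$$\Pr\big(Y\in K',\ \psi_A(Y)\le e^{-4\Gamma}\big)\le o(1)+12\gamma+2\rho e^{-\Gamma/8}.$$

*Proof.* Let $Q$ be the uniform law on $K'$. The symbols $\Pr$ and $\mathrm E$ without a subscript continue to refer to $Y=X+U$. The density of $Y$ is at most $\varphi_A/|I|$, so for measurable $\mathcal F\subset V$,

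$$\Pr(Y\in K'\cap\mathcal F)\le\rho\,\mathrm E_Q[\varphi_A1_{\mathcal F}]\le\rho\,Q(\mathcal F).\tag{5}$$

Call $(y_A,t_1,\dots,t_{k-1})$ the *past* of $k$. We regard conditional laws of $t_k$ as functions of the past. Where such a law is undefined, we take it to be uniform on $[0,1]$.

*Step 1: The coordinates of $Y$ are spread out.* Let $\delta_k$ be the supremum of $\Pr(t_k\in J\mid\text{past})$ over half-open unit intervals $J$. We claim that with probability $1-o(1)$,

$$\max_k\delta_k\le\gamma,\qquad \sum_k\delta_k^2\le(\gamma/16)^2\,\Gamma.\tag{6}$$

Suppose that $t_k$ is entry $(i,j)$. A *move* for $k$ is a matrix $v=E_{ij}-E_{ib}-E_{aj}+E_{ab}$, where $b>j$, $(i,b)\notin A$, and $a>i$ is a bottom row. At least one move exists. Adding it increases $t_k$ by 1 and preserves the past. The line $X+\mathbf Zv$ contains
$$\ell_v=1+\min(X_{ij},X_{ab})+\min(X_{ib},X_{aj})$$
tables. Given $U$ and this line, the past is known, and $t_k$ is uniform on $\ell_v$ points at unit spacing. Hence $\delta_k\le\mathrm E[1/\ell_v\mid\text{past}]$.

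If $\ell_v\le s$, then two of the four entries, lying in a common row or column, are less than $s$. Lemma 5 gives $\Pr(\ell_v\le s)\le C(s/\lambda)^2$, so
$$\mathrm E\ell_v^{-2}\le\sum_{s\ge1}2s^{-3}\min\big(1,Cs^2/\lambda^2\big)\le\frac{C\log\lambda}{\lambda^2}.$$
By (3), $\mathrm E\sum_k\delta_k^2\le Cmn\log\lambda/\lambda^2=o(\Gamma)$. This gives the second part of (6).

For all but $O(m+n)$ indices $k$, we can select seven moves with distinct $a$'s and distinct $b$'s. For each remaining index, select one move. Put $s=\lceil14/\gamma\rceil$, and let $\mathcal B_k$ be the event that all selected moves have $\ell_v\le s$. For each move, $\Pr(t_k\in J,\ \ell_v>s\mid\text{past})\le1/s$. Therefore
$$\delta_k\le\gamma/2+\Pr(\mathcal B_k\mid\text{past}).$$
When there are seven moves, $\mathcal B_k$ forces four of the entries $X_{ib}$, or four of the entries $X_{aj}$, to be less than $s$. Lemma 5 and Markov's inequality give
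$$\Pr\big(\max_k\delta_k>\gamma\big)\le\frac2\gamma\sum_k\Pr(\mathcal B_k)=O_\gamma\Big(\frac{m+n}{\lambda^2}+\frac{mn}{\lambda^4}\Big)=o(1).$$

*Step 2: Narrow sections of $K'$ are costly.* Let $f_k$ be the conditional density of $t_k$ under $Q$ given the past. It is log-concave, because marginals of log-concave functions are log-concave [13]. Let $M_k$ be its maximum, attained at $z_k$.

The two tail functions of $f_k$ are also log-concave. Each either vanishes at $z_k$ or has logarithmic slope there of magnitude at least $M_k$. Thus $Q(|t_k-z_k|\ge x\mid\text{past})\le e^{-M_kx}$, and

$$\mathrm E_Q\big[e^{M_k|t_k-z_k|/2}\mid\text{past}\big]\le2.\tag{7}$$

Call $k$ *narrow* if $\delta_k\le\gamma$ and $\gamma M_k/\delta_k\ge16$. Put $\omega_k=\min(\gamma M_k/\delta_k,\Gamma)$ if $k$ is narrow, and $\omega_k=0$ otherwise. This is a function of the past. Let $\mathcal N=\{\sum_k\omega_k\ge\Gamma\}$. Let $T$ be the first index at which the partial sum reaches $\Gamma$, with $T=d$ if there is none. Then $\sum_{k\le T}\omega_k\le2\Gamma$. Since we may assume $\Gamma\ge16$, at most $\Gamma/8$ indices $k\le T$ are narrow.

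Call a narrow index *close* if $|t_k-z_k|<\gamma/\delta_k$. Under $\Pr$, given the past, this has probability at most $(2\gamma/\delta_k+1)\delta_k\le3\gamma$. So the sum of $\omega_k$ over close $k\le T$ has mean at most $6\gamma\Gamma$. It exceeds $\Gamma/2$ with probability at most $12\gamma$.

Suppose that this sum is at most $\Gamma/2$ and that $\mathcal N$ occurs. Every narrow index that is not close has $M_k|t_k-z_k|\ge\omega_k$. Hence
$$\prod_{k\le T,\ k\text{ narrow}}\tfrac12e^{M_k|t_k-z_k|/2}\ \ge\ e^{\Gamma/4}2^{-\Gamma/8}\ \ge\ e^{\Gamma/8}.$$
By (7), this product has $Q$-mean at most 1. Markov's inequality and (5) give

$$\Pr(Y\in K'\cap\mathcal N)\le12\gamma+\rho e^{-\Gamma/8}.\tag{8}$$

*Step 3: Wide sections cannot select fractional parts.* Let $\mathcal F$ be the set of $y\notin\mathcal N$ that satisfy (6) and $\psi_A(y)\le e^{-4\Gamma}$. On $\mathcal F$, a narrow index has $M_k\le\omega_k$, and every other index has $M_k<16\delta_k/\gamma$. Since $\log(1+M^2)\le\min(M,M^2)$,
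$$\prod_k(1+M_k^2)\le e^{2\Gamma}\quad\text{on }\mathcal F.$$

Put $\bar f_k(t)=\sum_{l\in\mathbf Z}f_k(t+l)$ and $\Pi=\prod_k\bar f_k(t_k)$. Each superlevel set of $f_k$ is an interval, and the number of points of $t+\mathbf Z$ in an interval differs from its length by at most 1. Integrating over levels gives $|\bar f_k-1|\le M_k$. Since $\int_0^1\bar f_k=1$, we have $\int f_k\bar f_k=\int_0^1\bar f_k^2\le1+M_k^2$. So $\Pi/\prod_k(1+M_k^2)$ has $Q$-mean at most 1, and

$$\mathrm E_Q[\Pi1_{\mathcal F}]\le e^{2\Gamma}.\tag{9}$$

Now fix $y_A$. The function $\chi=\varphi_A1\{\psi_A\le e^{-4\Gamma}\}$ has period 1 in each $t_k$. The function $\psi_A$ has period $1/2$ and is the average of the half-integer translates of $\varphi_A$. Integrating out $t_d,\dots,t_1$ in turn gives
$$\int_{\mathbf R^d}\chi\prod_k\frac{f_k}{\bar f_k}\,dt\le\int_{[0,1]^d}\chi\,dt=\int_{[0,1]^d}\psi_A1\{\psi_A\le e^{-4\Gamma}\}\,dt\le e^{-4\Gamma},$$
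with the convention $0/0=0$. Thus $\mathrm E_Q[\chi/\Pi]\le e^{-4\Gamma}$. By (9), the bound $\chi\le1$, and the Cauchy–Schwarz inequality,
$$\mathrm E_Q[\varphi_A1_{\mathcal F}]\le\big(\mathrm E_Q[\chi/\Pi]\;\mathrm E_Q[\Pi1_{\mathcal F}]\big)^{1/2}\le e^{-\Gamma}.$$
By (5), $\Pr(Y\in K'\cap\mathcal F)\le\rho e^{-\Gamma}$. Adding (8) and the probability that (6) fails proves the lemma. ∎

*Proof of Theorem 4.* Take $A$ and $B$ from Lemma 7. By Markov's inequality, $\min(\psi_A(Y),\psi_B(Y))\le e^{-4\Gamma}$ with probability at least $1-e^{-2\Gamma}$. Apply Lemma 8 to both sets with $\gamma=\beta/100$. This gives
$$\beta\le\Pr(Y\in K')\le o(1)+24\gamma+4\rho e^{-\Gamma/8}.$$
Far enough along the sequence, (1) yields $\tau\ge\rho\ge(\beta/8)e^{\Gamma/8}\ge e^{\Gamma/9}$. ∎

## 4. DEPENDENCE ON THE ERROR

Morris points out that his running time is not polynomial in $\log(1/\epsilon)$. For bodies of the shape he uses, and with his guarantee for every table, no change of rounding rule repairs this.

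**Theorem 9.** *Let $m=n$ be sufficiently large, let all margins equal $r\ge n^2$, and let $0\le\epsilon\le1/4$. Put*
$$\Psi=\frac{n^{5/2}}r\min\Big(\sqrt n,\sqrt{\log(n/\epsilon)}\Big).$$
*Consider all rounding rules and all bodies $K'=\{y\in V:y\ge-\eta\}$, with $\eta$ a real matrix, such that $\mathrm{vol}(X)\ge1-\epsilon$ for every $X\in I$. The infimum of $\tau$ lies between $\frac13e^{\alpha\Psi}$ and $2e^{C\Psi}$, for absolute constants $\alpha,C>0$.*

*Proof.* For the upper bound, use Morris's rule and the body $K(\eta)$ from Theorem 3, with $\eta_e=\min(t\sigma_e,\sigma_e^2)$ and $t=\sqrt{\log(n/\epsilon)}$. Since $|U_e|\le\sigma_e^2$ always, every table has $\mathrm{vol}(X)\ge1-4ne^{-2t^2}\ge1-\epsilon$. Here $\Phi=2n^{5/2}/r$ and $\sum_ew_e\eta_e\le\min(4t\Phi,6n^3/r)$. Now apply (1) and (2).

For the lower bound, take two tables with disjoint supports, such as $r$ times two disjoint permutation matrices. Every cell is zero in one of them, so $\Pr(U+\eta\ge0)\ge1-2\epsilon$. Put $D=\lfloor U+\eta\rfloor$. Then

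$$\mathrm{vol}(K')=\mathrm E\,\big|\{X\in\Lambda:X\ge-D\}\big|.\tag{10}$$

For $i<n$, let $\eta_i=\sum_j\eta_{ij}$, and let $S_i$ be the sum of the fractional parts of $U_{ij}+\eta_{ij}$ over $j<n$. Because $U$ is uniform modulo $L$, these fractional parts are independent and uniform. Because $U$ has zero row sums, row $i$ of $D$ has sum in $(\eta_i-S_i-1,\ \eta_i-S_i]$.

The event $D\ge0$ therefore forces $S_i\le\eta_i$ for all $i<n$. By independence,
$$\sum_{i<n}\Pr(S_i>\eta_i)\le-\log(1-2\epsilon)\le4\epsilon.$$
So there is a set $G$ of at least $(n-1)/2$ rows with $\Pr(S_i>\eta_i)\le8\epsilon/(n-1)$.

Let $q\le n-1$ be the largest integer with $4^{-q}>8\epsilon/(n-1)$. Then $q=\Theta(\min(n,\log(n/\epsilon)))$. Divide the summands of $S_i$ into $q$ groups, each of size at least $(n-1)/(2q)$. By symmetry and the central limit theorem, there is an absolute $\alpha>0$ such that each group sum exceeds its mean by more than $\alpha\sqrt{n/q}$ with probability at least $1/4$. All groups do so with probability at least $4^{-q}$. Hence
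$$\eta_i>(n-1)/2+\alpha\sqrt{nq}\qquad(i\in G).$$

Put $x=\lfloor\frac\alpha2\sqrt{nq}\rfloor\le n$. Since $q\to\infty$, Chebyshev's inequality shows that each row of $D$ indexed by $G$ has sum at least $x$ with probability $1-o(1)$. So, with probability at least $1/3$, we have $D\ge0$ and at least $\lceil n/4\rceil$ rows of $D$ have sum at least $x$.

On this event, select $x$ units of $D$ from each of $\lceil n/4\rceil$ such rows. Add them to the margins one at a time, visiting these rows cyclically. The row being increased always has the smallest sum among the selected rows, and no margin exceeds $r+n^2\le2r$. Thus Lemma 6 applies at every step with $\lambda=r/n$ and $\kappa=2$. The count in (10) is then at least
$$|I|\exp(\Omega(n^2x/r))=|I|e^{\Omega(\Psi)}.$$
The lower bound follows from (1). ∎

Taking $\epsilon=e^{-n}$ shows that, in the setting of Theorem 9, a number of trials polynomial in $n$ and $\log(1/\epsilon)$ requires $r=\Omega(n^3/\log n)$.

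Our lower bounds do not apply to rounding rules that depend on position, or to samplers that achieve small total variation error with coverage tending to zero. They also leave margins below the range (3) untreated. Finally, we do not know whether the extra factor $\sqrt{\log n}$ in Theorem 9 remains necessary when the guarantee for every table is kept but the convex body is arbitrary.
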